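# The trade-off between bias and mean absolute deviation in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing the bias of a nonparametric estimator inflates its variance according to a power law. We determine how much of this law survives when the stochastic error is measured by the mean absolute deviation (MAD) $E\|\hat f-E\hat f\|_p$, $1\le p<\infty$. The setting is the Gaussian white noise model over a $\beta$-Hölder ball. For every sufficiently small bound $B$ on the worst-case $L^p$-bias, we find the smallest worst-case MAD up to constants, except for at most two values of $\beta$ for each $p$, where a factor $\log(1/B)$ remains. The answer depends on the smallest even integer $k\ge p/(p-1)$, with $k=\infty$ for $p=1$. The power law $(nB^{1/\beta})^{-1/2}$ holds down to $B\asymp n^{-\beta/(2\beta+1-2/k)}$ and no further. For smaller $B$, and $\beta$ above an explicit threshold ($1/2$ if $p\ge2$), the optimal MAD is the minimax rate for smoothness $\beta-1/k$ times a power of an iterated logarithm.

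## 1. Motivation

Derumigny and Schmidt-Hieber (2023b) showed that the conflict between systematic and stochastic error is not specific to the variance. When a $\beta$-Hölder function is estimated at a point in Gaussian white noise, a worst-case bias $\lesssim\psi_n:=n^{-\beta/(2\beta+1)}$ forces a worst-case MAD $\gtrsim\psi_n$. This bound does not grow when the bias is pushed below $\psi_n$. In contrast, bias $B$ is known to force a standard deviation of order $(nB^{1/\beta})^{-1/2}$. How far can lower bounds for the MAD be raised towards this power law?

We answer this question for estimation of the whole function, with both errors measured in $L^p$, $1\le p<\infty$. For $p>1$, the power law remains valid for biases that are polynomially smaller than $\psi_n$. It then breaks down, at a level whose exponent is a step function of $p$ with jumps at $p=2,\frac43,\frac65,\dots$ The table illustrates Corollary 4.2 for Lipschitz functions, where $\psi_n=n^{-1/3}$.

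| Norm | Power law holds down to | Optimal MAD for smaller $B$, up to an iterated logarithm |
|---|---|---|
| $2\le p<\infty$ | $B=n^{-1/2}$ | $n^{-1/4}$ |
| $4/3\le p\le 3/2$ | $B=n^{-2/5}$ | $n^{-3/10}$ |
| $6/5\le p\le 5/4$ | $B=n^{-3/8}$ | $n^{-5/16}$ |
| $p=1$ | $B=n^{-1/3}$ | $n^{-1/3}$ |

## 2. Summary of previous work on universal lower bounds

Doss and Sethuraman (1989) and Liu and Brown (1993) identified obstructions to removing the bias while keeping the variance bounded. Low (1995) found the exact bias-variance trade-off for linear functionals in Gaussian models. Derumigny and Schmidt-Hieber (2023a) developed general inequalities and proved the power law above for the pointwise variance over Hölder balls and for the integrated variance over Sobolev balls of integer order. These results concern second moments. For first moments, the following inequality is available, where $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

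**Lemma 2.1** (Lemma 3.1 in Derumigny and Schmidt-Hieber, 2023b). *For probability measures $P,Q$, a random variable $X$ and real numbers $u,v$,*
$$\tfrac15\big(1-H^2(P,Q)\big)^2|u-v|\le E_P|X-u|\vee E_Q|X-v|. \tag{1}$$

Unlike its counterpart for the variance, (1) has no factor that diverges as $Q$ approaches $P$. The obstacle is that an estimator can produce its expectation on a rare event on which the likelihood ratio is far from one. The main task below is to determine which rare events an estimator of many parameters can exploit.

Several of our tools have a history. Testing an estimator against linear combinations of likelihood ratios goes back to Barankin (1949). Analytic continuation was used for statistical bounds by Polyanskiy et al. (2017), and for a bias-variance trade-off in linear models by Lu (2026). Moment matching is familiar from Lepski et al. (1999). They apply it to priors, whereas we apply it to the noise. Lemma 3.4 smooths the triangular wave from the classical proof of Bernstein's inequality, see Boas (1937).

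## 3. Lower and upper bounds for the bias-MAD trade-off on a cube

Let $X\sim\mathcal N(\theta,I_d)$ with $\theta\in\Theta:=[-\varepsilon,\varepsilon]^d$. We use the normalized norms $|x|_p:=(d^{-1}\sum_i|x_i|^p)^{1/p}$. In this section, $c,C$ are positive constants that depend only on $p$ and may change from line to line.

For $1<p<\infty$, let $q:=p/(p-1)$, let $k$ be the smallest even integer with $k\ge q$, and set
$$s:=\frac{q-k+2}{2}\in(0,1],\qquad \gamma:=\frac{ks}{q}\in(0,1].$$
For $p=1$, set $q=k=\infty$ and $\gamma=1$. Define $\lambda(x):=\log\log(e^e+x)$ and
$$\Gamma(d,y):=\min\big\{1,\ (d^{1/k}y)^\gamma,\ d^{1/q}y\big\},\qquad d\ge1,\ y>0. \tag{2}$$
Then $\Gamma=1$ whenever $d^{1/k}y\ge1$. Changing the arguments by constant factors changes $\Gamma$ by at most a constant factor. For $p\ge2$, we have $\Gamma=1\wedge\sqrt d\,y$. Since $q=sk+(1-s)(k-2)$, comparing the three terms gives, for $p>1$ and $y\le1$,
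$$\Gamma(d,y)^q=(1\wedge dy^k)^s\,(1\wedge dy^{k-2})^{1-s}. \tag{3}$$

**Theorem 3.1.** *Let $1\le p<\infty$. There is $\eta_0=\eta_0(p)>0$ such that the following holds for all integers $d\ge1$, all $\varepsilon>0$ and all $0<\eta\le\eta_0$.*

*(i) Every estimator $T$ with $\sup_\Theta|E_\theta T-\theta|_p\le\eta\varepsilon$ satisfies*
$$\sup_\Theta E_\theta|T-E_\theta T|_p\ge c\,\Gamma\big(d,\varepsilon\lambda(1/\eta)\big).$$

*(ii) There is an estimator $T$ with $\sup_\Theta|E_\theta T-\theta|_\infty\le\eta\varepsilon$ and*
$$\sup_\Theta E_\theta|T-E_\theta T|_p\le C\,\Gamma\big(d,\varepsilon\lambda(1/\eta)\big).$$

Here is an informal explanation of the even integers. Multiplying an estimator by a likelihood ratio effectively replaces the Gaussian noise by another product distribution. For a first moment this costs only a constant, provided that the $j$-th moment of the noise changes by at most about $1/(d\varepsilon^j)$ for each $j$. By Hölder's inequality, a small $L^p$-error requires noise with a large $q$-th absolute moment. Unless $q$ is even, this moment is constrained only through the two neighbouring even moments, which leads to (3).

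For the lower bound we need an abstract change of expectation inequality. It restricts the events on which a variable with small worst-case expectation can concentrate.

**Lemma 3.2.** *Let $(\theta_i,X_i)$, $i\le d$, be i.i.d. pairs. Write $E$ for the joint expectation and $E_\theta$ for the expectation given $\theta$. Let $U=U(X)$ satisfy $\sup_\theta E_\theta|U|<\infty$. For bounded functions $h_i$ and $g_i(x):=E[h_i(\theta_1)\mid X_1=x]$,*
$$E\Big[U\prod_ig_i(X_i)\Big]=E\Big[E_\theta[U]\prod_ih_i(\theta_i)\Big]. \tag{4}$$
*If $U\ge0$ and $g(x)=E[h(\theta_1)\mid X_1=x]$ with $-1\le h\le1$, then*
$$E\Big[U\prod_i\big(1+g(X_i)\big)\Big]\le e^{d\,E[g(X_1)]}\,\sup_\theta E_\theta U. \tag{5}$$

*Proof.* By independence, $\prod_ig_i(X_i)=E[\prod_ih_i(\theta_i)\mid X]$, which gives (4). Take $h_i=1+h\ge0$. The right hand side of (4) is then at most $(1+E[g(X_1)])^d\sup_\theta E_\theta U$. ∎

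We also use a standard form of propagation of smallness.

**Lemma 3.3.** *Let $F$ be holomorphic with $|F|\le1$ on the open $1$-neighbourhood of a segment $[0,\zeta_1]\subset\mathbb C$. If $|F|\le\eta\le1$ on $(-1,1)$, then $|F(\zeta_1)|\le\eta^{\,2^{-2-4|\zeta_1|}}$.*

*Proof.* In either half of the unit disc, the harmonic measure of the diameter is $1-\frac2\pi|\arg\frac{1+\zeta}{1-\zeta}|$. This is at least $1/2$ for $|\zeta|\le1/4$. The two-constants theorem (Ransford, 1995, Theorem 4.3.7) therefore gives $|F|\le\eta^{1/2}$ on this disc. By the three circles theorem with radii $\frac14,\frac12,1$, moving the disc by at most $1/4$ along the segment at worst halves the exponent. We reach $\zeta_1$ in $\lceil4|\zeta_1|\rceil$ steps. ∎

*Proof of Theorem 3.1(i).* Put $b(\theta):=E_\theta T-\theta$. Let $M$ be the worst-case MAD, which we may assume to be finite.

**Step 1: a first bound.** Let $D_i(\theta):=E_\theta|T_i-E_\theta T_i|$ and $N:=\lceil\varepsilon\rceil$. If $\theta,\theta'$ have Euclidean distance at most one, then $1-H^2\ge e^{-1/8}$, and (1) gives $|E_\theta T_i-E_{\theta'}T_i|\le7(D_i(\theta)+D_i(\theta'))$. Hence, for $\theta\in\Theta$ with $\theta_i\le0$,
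$$\varepsilon\le|b_i(\theta)|+|b_i(\theta+\varepsilon e_i)|+14\sum_{j=0}^ND_i\Big(\theta+\frac{j\varepsilon}Ne_i\Big).$$
Integrate over $\{\theta_i\le0\}$ against the uniform distribution on $\Theta$, and average over $i$. This gives $\varepsilon/2\le\eta\varepsilon+14(N+1)M$. For $\eta\le1/4$, we obtain $M\ge c(1\wedge\varepsilon)$, which settles the case $\varepsilon\ge1$.

From now on $\varepsilon<1$. Then
$$M':=\sup_\Theta E_\theta|T|_p\le M+2\varepsilon\le CM.$$
Set $L:=\min\{1/\varepsilon,\,c_1\lambda(1/\eta)\}$, $y:=L\varepsilon\le1$ and $\Gamma:=\Gamma(d,y)$. The constant $c_1\in(0,1]$ is fixed in Step 4, and the constants in Steps 2 and 3 do not depend on it. We take $\eta_0$ so small that $L\ge1$. It suffices to show $M'\ge c\Gamma$, so we may assume $M'\le\Gamma$. We first treat $p>1$.

**Step 2: a damped score.** Let $I:=\{k-2,k\}\setminus\{0\}$ and $a_j:=1/(1\vee dy^j)$. Hölder's inequality gives, for $x\in\mathbb C^d$,
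$$|x|_q^q\le\Big(\frac1d\sum_i|x_i|^k\Big)^s\Big(\frac1d\sum_i|x_i|^{k-2}\Big)^{1-s},$$
where the last factor is one if $k=2$. Since $1/(da_j)=y^j/(1\wedge dy^j)$, identity (3) yields
$$|x|_q\le\frac y\Gamma\Big(1+\sum_{i=1}^d\sum_{j\in I}a_j|x_i|^j\Big). \tag{6}$$

Let $\theta$ be uniform on $\Theta$. Put $\rho(x):=P(|\theta_1|\le\varepsilon/2\mid X_1=x)$ and $v:=\varepsilon/(2k)$. The standard normal density satisfies $e^{rx}\phi(x-t)=e^{rt+r^2/2}\phi(x-t-r)$. Thus, for real $|r|\le\varepsilon/2$, we have $\rho(x)e^{rx}=E[h(\theta_1)\mid X_1=x]$ with
$$h(t)=\mathbf 1(|t-r|\le\varepsilon/2)\,e^{rt-r^2/2}\in[0,2].$$
Expanding $\sinh^j$ into exponentials shows that, for real $|w|\le v$ and $1\le j\le k$,
$$\rho(x)\sinh^j(wx)=E[h(\theta_1)\mid X_1=x]\quad\text{for some real $h$ with }|h|\le2. \tag{7}$$

For complex $w$ with $|\operatorname{Re}w|\le v$ and $|w|\le2y$, define
$$\sigma_w(x):=\rho(x)\sinh(wx),\qquad g_w(x):=\frac{\rho(x)}2\sum_{j\in I}a_j(-1)^{j/2}\sinh^j(wx),$$
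$$\bar g(x):=\frac{\rho(x)}4\sum_{j\in I}a_j\sinh^j(vx).$$
The bound $\rho(x)e^{rx}\le2$ shows that $|\sigma_w|,|g_w|\le2$. By (7), inequality (5) applies to $\bar g$, and $0\le\bar g\le1$. Moreover,
$$E[\bar g(X_1)]\le C\sum_{j\in I}a_j\varepsilon^j\le C/d.$$
From $|\sinh(wx)|^2=\sinh^2(x\operatorname{Re}w)+\sin^2(x\operatorname{Im}w)$ we get $|\sinh(wx)|\le5kL|\sinh(vx)|$. With $A:=4(5kL)^k$, it follows that
$$|g_w|\le A\bar g,\qquad\sum_{j\in I}a_j|\sigma_w|^j\le A\bar g. \tag{8}$$

For $z\in\mathbb C$, let $S$ be the vector with entries
$$S_i:=\sigma_w(X_i)\prod_{l\ne i}\big(1-zg_w(X_l)\big).$$
We compare $T$ with the unbiased estimator $X$ by means of
$$G(w,z):=E\Big[\frac1d\sum_iT_iS_i\Big],$$
$$G_0(w,z):=E\Big[\frac1d\sum_iX_iS_i\Big]=E[X_1\sigma_w(X_1)]\big(1-zE[g_w(X_1)]\big)^{d-1}.$$
The difference $F:=G-G_0$ is holomorphic in $w$ and polynomial in $z$.

**Step 3: four estimates.**

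*(a) If $w\in[-v,v]$ and $0<z\le1/(2A)$, then $|F(w,z)|\le C\eta y$.*

By (7), $\sigma_w$ and $g_w$ are conditional expectations of real functions $h_1$ and $h$ bounded by $2$. By (4),
$$F(w,z)=E\Big[\frac1d\sum_ib_i(\theta)h_1(\theta_i)\prod_{l\ne i}\big(1-zh(\theta_l)\big)\Big].$$
Since $1-zh\ge1/2$ and $|b(\theta)|_1\le\eta\varepsilon$, we get from (8) that
$$|F|\le4\eta\varepsilon\big(1-zE[g_w(X_1)]\big)^d\le4\eta\varepsilon\big(1+E[\bar g(X_1)]\big)^d\le C\eta y.$$

*(b) If $|\operatorname{Re}w|\le v$, $|w|\le2y$ and $0<z\le1/(2A)$, then $|F(w,z)|\le CAy$.*

By (6), (8) and the inequality $(1+t/3)(1+t/2)\le1+t$ on $[0,1]$,
$$|S|_q\le\frac y\Gamma\Big(1+A\sum_l\bar g(X_l)\Big)\prod_l\Big(1+\frac{\bar g(X_l)}2\Big)\le\frac{3Ay}\Gamma\prod_l\big(1+\bar g(X_l)\big).$$
Hölder's inequality and (5) with $U=|T|_p$ give $|G|\le CAyM'/\Gamma\le CAy$. Also,
$$|G_0|\le5kL\,E|X_1\sinh(vX_1)|\,\big(1+E[\bar g(X_1)]\big)^d\le Cy.$$

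*(c) If $0<|z|\le1$ and $|\arg z|\le\pi/4$, then*
$$|G(\mathrm iy,z)|\le\frac{CyM'}{|z|\,\Gamma},\qquad|G_0(\mathrm iy,z)|\le2y. \tag{9}$$

Here $g_{\mathrm iy}(x)=\frac12\rho(x)\sum_{j\in I}a_j\sin^j(yx)$ lies in $[0,1]$, because every $j\in I$ is even. For $t\in[0,1]$, we have $|1-zt|^2\le1-(\sqrt2-1)t|z|$, and so $|1-zt|\le e^{-t|z|/5}$. With $Z:=\sum_lg_{\mathrm iy}(X_l)$, inequality (6) gives the deterministic bound
$$|S|_q\le\frac y\Gamma(1+2Z)\,e^{1/5-|z|Z/5}\le\frac{Cy}{|z|\,\Gamma}.$$
This proves the first part of (9). The second follows from $E|X_1\sin(yX_1)|\le yE[X_1^2]\le2y$.

*(d) We have $|G_0(\mathrm iy,1/e)|\ge cy$.*

For $|\theta_1|\le\varepsilon/2$,
$$E_\theta[X_1\sin(yX_1)]=e^{-y^2/2}\big(y\cos(y\theta_1)+\theta_1\sin(y\theta_1)\big)\ge y/2.$$
Therefore $|E[X_1\sigma_{\mathrm iy}(X_1)]|\ge y/4$. Since $a_jy^j\le1/d$, we also have $0\le E[g_{\mathrm iy}(X_1)]\le1\wedge(C/d)$. The second factor of $G_0$ is thus at least $c$.

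**Step 4: analytic continuation.** Fix $z\in(0,1/(2A)]$. By (a) and (b), Lemma 3.3 applies to $\zeta\mapsto F(v\zeta,z)/(CAy)$ with $\zeta_1=2kL\mathrm i$. It gives
$$|F(\mathrm iy,z)|\le CAy\,\eta^{\,2^{-2-8kL}}.$$

Next put $z(\zeta):=e^{\pi\zeta/4}/(6A)$ and $\zeta_1:=\frac4\pi\log(6A/e)$, so that $z(\zeta_1)=1/e$. On $(-1,1)$, we have $0<z(\zeta)\le1/(2A)$. On the $1$-neighbourhood of $[0,\zeta_1]$, we have $|\arg z(\zeta)|\le\pi/4$ and $1/(18A)\le|z(\zeta)|\le1$, so (9) gives $|F(\mathrm iy,z(\zeta))|\le CAy$. Since $\log A\le CL$, a second application of Lemma 3.3 yields
$$|F(\mathrm iy,1/e)|\le CAy\,\eta^{\exp(-C_0L)}$$
for some $C_0=C_0(p)\ge1$.

Choose $c_1:=1/(2C_0)$. The right hand side is then at most
$$Cy\,\lambda(1/\eta)^k\exp\bigg(-\frac{\log(1/\eta)}{\sqrt{\log(e^e+1/\eta)}}\bigg).$$
For small $\eta_0$, this is less than half of the lower bound in (d). Hence $|G(\mathrm iy,1/e)|\ge cy$, and (9) gives $M'\ge c\Gamma$.

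For $p=1$, repeat Steps 2–4 with $I=\emptyset$ and with $k$ replaced by $2$ in $v$ and $A$. Then $g_w=\bar g=0$ and $|S|_\infty\le2=2y/\Gamma$, which replaces both uses of (6). ∎

We turn to the construction. For a signed measure $\mu$ on $\mathbb R$, write
$$\mathcal L\mu(w):=\int e^{wx}\,d\mu(x),\qquad\|\mu\|:=\int e^{\varepsilon|x|}\,d|\mu|(x).$$
This norm is submultiplicative under convolution, and $|\mathcal L\mu|\le\|\mu\|$ on $[-\varepsilon,\varepsilon]$.

**Lemma 3.4.** *There is an absolute constant $C_1\ge1$ such that, for all $\varepsilon>0$ and $0<\eta\le1/2$, some discrete signed measure $u$ satisfies*
$$\|u\|\le C_1\varepsilon\lambda(1/\eta),\qquad\sup_{\theta\in[-\varepsilon,\varepsilon]}|\mathcal Lu(\theta)-\theta|\le\eta^2\varepsilon.$$

*Proof.* By scaling, assume $\varepsilon=1$. The triangular wave of period $4\ell$ that equals $\xi$ on $[-\ell,\ell]$ is
$$\Delta(\xi)=\sum_{j\ge0}c_j\sin(x_j\xi),\qquad x_j=\frac{(2j+1)\pi}{2\ell},\qquad c_j=\frac{8\ell(-1)^j}{\pi^2(2j+1)^2},$$
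and $\sum_j|c_j|=\ell$. Let $\kappa$ be the probability density proportional to $e^{-\cosh\xi}$. As $\cos1>1/2$, we have $|\kappa(\xi+\mathrm i\theta)|\le C\exp(-e^{|\xi|}/4)$ for $|\theta|\le1$. A shift of the contour shows that $\kappa_j:=\int\cos(x_j\xi)\kappa(\xi)\,d\xi$ satisfies $|\kappa_j|\le Ce^{-x_j}$. Thus
$$u:=\frac12\sum_jc_j\kappa_j(\delta_{x_j}-\delta_{-x_j})$$
has norm at most $C\ell$. Shifting the contour again,
$$\mathrm i\int\sin(x_j\xi)\kappa(\xi+\mathrm i\theta)\,d\xi=\kappa_j\sinh(x_j\theta),\qquad\mathrm i\int\xi\,\kappa(\xi+\mathrm i\theta)\,d\xi=\theta.$$
Since $|\Delta(\xi)-\xi|\le2|\xi|\mathbf 1(|\xi|>\ell)$, we conclude that
$$|\mathcal Lu(\theta)-\theta|=\Big|\int(\Delta(\xi)-\xi)\,\kappa(\xi+\mathrm i\theta)\,d\xi\Big|\le C\exp(-e^\ell/8).$$
Take $\ell=\lambda(1/\eta)+C'$ with a large absolute constant $C'$. ∎

*Proof of Theorem 3.1(ii).* For $p=1$, it suffices to apply the estimator for $d=1$, $p=2$ to each coordinate. So let $p>1$, and put $y:=2C_1\varepsilon\lambda(1/\eta)$. If $dy^k\ge1$, take $T=X$. Otherwise set
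$$t:=\min\{1/y,\ (dy^k)^{-1/2}\}.$$
Then $t\ge1$, $ty\le1$ and $t^2y^k\le1/d$.

**Step 1: a new noise distribution.** The $k$-point Gauss quadrature rule for $\mathcal N(0,1/2)$ has positive weights and reproduces the moments of order $0,\dots,k-1$. The corresponding moments of $t^{2-k}(\delta_t+\delta_{-t})$ are bounded by $2$. Inverting a fixed Vandermonde matrix, we find a signed measure on the quadrature nodes with the same moments as the latter measure and with weights bounded by $C$.

Add $ct^{2-k}(\delta_t+\delta_{-t})$ to the quadrature rule and subtract $c$ times this signed measure. For small $c$, the result is a probability measure
$$\nu\ge ct^{2-k}(\delta_t+\delta_{-t})$$
whose moments up to order $k-1$ are those of $\mathcal N(0,1/2)$. Define
$$\Phi_0(w):=e^{w^2/4}-\mathcal L\nu(w),\qquad\Phi_1(w):=we^{w^2/4}-\frac{\sinh(tw)}t.$$
Taylor's formula and $ty\le1$ give, for complex $|w|\le y$,
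$$|\Phi_0(w)|\le Ct^2y^k\le C/d,\qquad|\Phi_1(w)|\le Ct^2y^3\le Cy.$$

**Step 2: removing the bias.** Let $u$ be as in Lemma 3.4, so that $\|u\|\le y/2$. Suppose that $\Phi(w)=\sum_j\varphi_jw^j$ is entire, has real coefficients and is bounded by $K$ on $|w|\le y$. Put $\Phi(u):=\sum_j\varphi_ju^{*j}$. Its transform is $\Phi\circ\mathcal Lu$, and Cauchy's estimates give
$$\|\Phi(u)\|\le2K,\qquad|\mathcal L[\Phi(u)]-\Phi|\le\frac{2K}y\,\eta^2\varepsilon\quad\text{on }[-\varepsilon,\varepsilon]. \tag{10}$$

Set $\tau:=(\delta_t-\delta_{-t})/(2t)$, $\nu_0:=\nu+\Phi_0(u)$ and $\nu_1:=\tau+\Phi_1(u)$. By (10), for $r\in[-\varepsilon,\varepsilon]$,
$$|e^{-r^2/4}\mathcal L\nu_0(r)-1|\le C\eta^2/d,\qquad|e^{-r^2/4}\mathcal L\nu_1(r)-r|\le C\eta^2\varepsilon. \tag{11}$$

Let $\mu_i$ be the product measure on $\mathbb R^d$ with $i$-th factor $\nu_1$ and all other factors $\nu_0$. Then $\mu:=(\mu_1,\dots,\mu_d)$ is a discrete vector measure. With $\phi_a$ the density of $\mathcal N(0,aI_d)$, define
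$$T:=\sum_\xi\mu(\{\xi\})\,\frac{\phi_{1/2}(X-\xi)}{\phi_1(X)}.$$
The ratio in this sum has expectation $\prod_le^{\theta_l\xi_l-\theta_l^2/4}$. Hence the series converges absolutely in $L^1(P_\theta)$, and
$$E_\theta T_i=e^{-\theta_i^2/4}\mathcal L\nu_1(\theta_i)\prod_{l\ne i}e^{-\theta_l^2/4}\mathcal L\nu_0(\theta_l).$$
By (11), $|E_\theta T_i-\theta_i|\le C\eta^2\varepsilon\le\eta\varepsilon$ if $\eta_0$ is small.

**Step 3: the MAD.** The MAD is at most $2E_\theta|T|_p$, and
$$E_\theta|T|_p\le\sum_\xi|\mu(\{\xi\})|_p\prod_le^{\theta_l\xi_l-\theta_l^2/4}. \tag{12}$$
The measure $\nu_+:=\nu+|\Phi_0(u)|$ dominates $|\nu_0|$ and satisfies $e^{-r^2/4}\mathcal L\nu_+(r)\le1+C/d$ for $|r|\le\varepsilon$. Any product of at most $d$ such factors is therefore bounded by $C$.

Split $\mu=\mu'+\mu''$ according to $\nu_1=\tau+\Phi_1(u)$. Since $|x|_p\le d^{1/q}|x|_1$, the contributions of $\mu'$ and $\mu''$ to (12) are at most
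$$Cd^{1/q}\|\tau\|\le Cd^{1/q}/t\qquad\text{and}\qquad Cd^{1/q}\|\Phi_1(u)\|\le Cd^{1/q}t^2y^3.$$
If $dy^{k-2}\le1$, then $t=1/y$. By (3), both bounds then equal $Cd^{1/q}y=C\Gamma(d,y)$.

If $dy^{k-2}>1$, then $t=(dy^k)^{-1/2}$, and (3) gives $\Gamma(d,y)=t^{(k-2)/q-1}$. Because $k<q+2\le3q$,
$$d^{1/q}t^2y^3=\Gamma(d,y)\,(ty)^{3-k/q}\le\Gamma(d,y),$$
which takes care of $\mu''$. For $\mu'$, write $\tau=h\nu_+$, where $|h|\le Ct^{k-3}$ by Step 1. Then
$$|\mu'(\{\xi\})|_p\le\Big(\frac1d\sum_i|h(\xi_i)|^p\Big)^{1/p}\nu_+^{\otimes d}(\{\xi\}).$$
The measure $\prod_le^{\theta_l\xi_l-\theta_l^2/4}\,\nu_+^{\otimes d}(d\xi)$ has mass at most $C$. By Hölder's inequality for this measure, the contribution of $\mu'$ is at most
$$C\big(\max|h|^{p-1}\,\|\tau\|\big)^{1/p}\le Ct^{(k-3)/q-1/p}=C\,\Gamma(d,y).\qquad∎$$

## 4. Application to function estimation in the Gaussian white noise model

The data are now $dY_x=f(x)\,dx+n^{-1/2}dW_x$, $x\in[0,1]$, with $W$ a standard Brownian motion. Let $m$ be the largest integer strictly below $\beta$. The Hölder ball $\mathscr C^\beta(R)$ consists of all $f$ with
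$$\sum_{j\le m}\|f^{(j)}\|_\infty+\sup_{x\ne x'}\frac{|f^{(m)}(x)-f^{(m)}(x')|}{|x-x'|^{\beta-m}}\le R.$$
Estimators take values in $L^p[0,1]$ and are assumed to be Bochner integrable under each $P_f$. The optimal trade-off is
$$M_p(n,B):=\inf\Big\{\sup_{f\in\mathscr C^\beta(R)}E_f\|\hat f-E_f\hat f\|_p\ :\ \sup_{f\in\mathscr C^\beta(R)}\|E_f\hat f-f\|_p\le B\Big\}.$$

From now on, constants may depend on $p,\beta,R$, but not on $n$ or $B$. With $\Gamma$ from (2), define for real $d\ge1$
$$V(d):=\sqrt{\frac dn}\ \Gamma\Big(d,\ \sqrt n\,d^{-\beta-1/2}\,\lambda\Big(\frac1{Bd^\beta}\Big)\Big),\qquad V^*:=\max_{1\le d\le B^{-1/\beta}}V(d).$$
Also put
$$\beta_p:=\frac1k+\frac{1-\gamma}{2\gamma}.$$
In particular, $\beta_p=1/2$ for $p\ge2$, $\beta_p=1/q$ if $q$ is an even integer, and $\beta_1=0$.

**Theorem 4.1.** *Let $1\le p<\infty$ and $\beta,R>0$. There are constants $c,C>0$ and $B_0\in(0,1/2)$ such that, for all $n\ge1$ and $0<B\le B_0$,*
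$$cV^*\le M_p(n,B)\le CV^*\log(1/B).$$
*If $\beta\ne\beta_p$, and in the case $p<2$ also $\beta\ne1/q$, then*
$$M_p(n,B)\asymp V^*.$$
*The upper bounds are attained by estimators whose bias is at most $B$ even in the supremum norm.*

The following consequences are more explicit.

**Corollary 4.2.** *Let $1\le p<\infty$, $n\ge1$ and $0<B\le B_0$. Set $\alpha:=\beta-1/k$ and $B_*:=n^{-\beta/(2\alpha+1)}$.*

*(i) For every $\beta>0$,*
$$M_p(n,B)\asymp(nB^{1/\beta})^{-1/2}\quad\text{if }B\ge B_*,$$
$$M_p(n,B)\le C(B/B_*)^c\,(nB^{1/\beta})^{-1/2}\quad\text{if }B\le B_*.$$

*(ii) If $\beta>\beta_p$ and $B\le B_*$, then*
$$M_p(n,B)\asymp n^{-\frac\alpha{2\alpha+1}}\Big(\log\log\Big(e^e+\frac{B_*}B\Big)\Big)^{\frac1{2\alpha+1}}.$$

*(iii) If $\beta<\min\{\beta_p,1/q\}$, then*
$$M_p(n,B)\asymp\min\Big\{(nB^{1/\beta})^{-1/2},\ \ (nB^{1/\beta})^{-1/2}(B/B_*)^{\frac{\gamma(2\alpha+1)}{2\beta}},\ \ B^{1-\frac1{q\beta}}\Big\}.$$

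Part (i) identifies the range in which the MAD obeys the power law known for the standard deviation. For $p>1$, the endpoint $B_*$ is polynomially smaller than $\psi_n$. Together with (ii) for $p=1$ and monotonicity in $B$, this shows that for no finite $p$ can an estimator combine worst-case bias $o(\psi_n)$ with worst-case MAD $O(\psi_n)$.

Part (ii) shows that further bias reduction is nearly free. For example, if $p\ge2$ and $\beta>1/2$, then bias $n^{-1/2}$ already requires a MAD of order $n^{-1/2+1/(4\beta)}$. Bias $e^{-n}$ costs only an additional factor $(\log n)^{1/(2\beta)}$.

*Proof of Theorem 4.1.* Note that $V(d')\asymp V(d)$ whenever $d'\asymp d$.

**Lower bound.** Fix a smooth function $K$ with compact support in $(0,1)$ and $\|K\|_2=1$. For an integer $d$, the functions $\varphi_i(x):=\sqrt d\,K(dx-i+1)$, $i\le d$, are orthonormal and have disjoint supports. Consequently,
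$$f_\theta:=n^{-1/2}\sum_i\theta_i\varphi_i\in\mathscr C^\beta(R)\qquad\text{if }|\theta|_\infty\le\varepsilon:=c\sqrt n\,d^{-\beta-1/2}.$$
In this submodel, $X:=(\sqrt n\int\varphi_i\,dY)_{i\le d}\sim\mathcal N(\theta,I_d)$ is sufficient. Hölder's inequality on each support gives
$$\big|(\langle g,\varphi_i\rangle)_{i\le d}\big|_p\le\|K\|_q\,d^{-1/2}\|g\|_p.$$

Given $\hat f$ with bias at most $B$, let $T_i:=\sqrt n\,E[\langle\hat f,\varphi_i\rangle\mid X]$. The bias of $T$ is at most $C\sqrt{n/d}\,B=\eta\varepsilon$, where $\eta=C'Bd^\beta$. By Jensen's inequality, the MAD of $T$ is at most $C\sqrt{n/d}$ times that of $\hat f$. Theorem 3.1(i) thus gives $M_p(n,B)\ge cV(d)$ for all integers $d$ with $C'Bd^\beta\le\eta_0$. For small $B_0$, every point of $[1,B^{-1/\beta}]$ is within a constant factor of such an integer.

**Upper bound.** Take an orthonormal wavelet basis $(\varphi_{ji})$ of $L^2[0,1]$ with more than $\beta$ vanishing moments (Cohen et al., 1993), with the scaling functions placed in level $j=0$. Level $j$ has $d_j\asymp2^j$ elements. For $f\in\mathscr C^\beta(R)$ and $r\in\{p,\infty\}$,
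$$|\langle f,\varphi_{ji}\rangle|\le C2^{-j(\beta+1/2)},\qquad\Big\|\sum_ix_i\varphi_{ji}\Big\|_r\le C2^{j/2}|x|_r.$$
For $j\le J$, let $(T_{ji})_i$ be the estimator from Theorem 3.1(ii) applied to $(\sqrt n\int\varphi_{ji}\,dY)_i$, with
$$\varepsilon_j:=C\sqrt n\,2^{-j(\beta+1/2)},\qquad\eta_j:=\eta_0\,4^{-\beta(J-j)}.$$
The estimator $\hat f:=n^{-1/2}\sum_{j\le J}\sum_iT_{ji}\varphi_{ji}$ satisfies
$$\|E_f\hat f-f\|_\infty\le C\sum_{j\le J}\eta_j2^{-j\beta}+C\sum_{j>J}2^{-j\beta}\le C2^{-J\beta}.$$
This is at most $B$ for a suitable $J$ with $2^J\asymp B^{-1/\beta}$. Since $\lambda(1/\eta_j)\asymp\lambda(1/(B2^{j\beta}))$, the triangle inequality gives
$$M_p(n,B)\le C\sum_{j=0}^JV(2^j)\le CV^*\log(1/B). \tag{13}$$

It remains to remove the logarithm. Write $\lambda_d:=\lambda(1/(Bd^\beta))$, $\alpha=\beta-1/k$ and $d_*:=n^{1/(2\alpha+1)}$. Then
$$V(d)=\min\bigg\{\sqrt{\frac dn},\quad\sqrt{\frac dn}\Big(\Big(\frac{d_*}d\Big)^{\alpha+1/2}\lambda_d\Big)^\gamma,\quad d^{1/q-\beta}\lambda_d\bigg\}. \tag{14}$$
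The third term can be dropped if $p\ge2$. Apart from the factors $\lambda_d$, the exponents of $d$ are $1/2$, $\gamma(\beta_p-\beta)$ and $1/q-\beta$. By assumption, the exponents of the retained terms are nonzero.

Let $V_+$ and $V_-$ be the minima of the terms with positive and negative exponent, respectively, with $\min\emptyset=\infty$. For $d\le d'$ and each $a>0$, we have $\lambda_{d'}\le\lambda_d\le C_a(d'/d)^a\lambda_{d'}$. Hence
$$V_+(d)\le C(d/d')^c\,V_+(d'),\qquad V_-(d')\le(d/d')^c\,V_-(d). \tag{15}$$
The terms of (13) with $V=V_+$ therefore sum to at most a constant times the last of them. The remaining terms sum to at most a constant times the first of them. The whole sum is thus at most $CV^*$. ∎

*Proof of Corollary 4.2.* Let $D:=B^{-1/\beta}$, and note that $d_*=B_*^{-1/\beta}$.

(i) If $D\le d_*$, then $V(D)=\sqrt{D/n}$, while the sum in (13) is always at most $C\sqrt{D/n}$. If $D\ge d_*$, split that sum at $\sqrt{d_*D}$. Use the first term of (14) below this point and the second term above it. Since $\sum_{j\le J}2^{j/2}\lambda_{2^j}\le C\sqrt D$, we obtain
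$$M_p(n,B)\le C\sqrt{D/n}\,\Big((d_*/D)^{1/4}+(d_*/D)^{\gamma(2\alpha+1)/4}\Big).$$

(ii) Here $\beta>\beta_p$. If $1<p<2$, then $k\ge4$ and $1-\gamma=(k-2)(k-q)/(2q)$, so
$$\beta_p-\frac1k\ge\frac{1-\gamma}2\ge\frac{k-q}{kq}=\frac1q-\frac1k.$$
Thus $\beta>1/q$ whenever $p<2$, and Theorem 4.1 gives $M_p(n,B)\asymp V^*$.

Put $\Lambda:=\lambda(B_*/B)$ and $d_0:=d_*\Lambda^{2/(2\alpha+1)}$. For $d\le d_0$, we have $V(d)\le\sqrt{d_0/n}$. For $d\ge d_0$, we have $\lambda_d\le\Lambda$, and (14) gives
$$V(d)\le\sqrt{d_0/n}\,(d/d_0)^{\gamma(\beta_p-\beta)}\le\sqrt{d_0/n}.$$
Conversely, $d_0\le CD$ and $\lambda_{d_0}\asymp\Lambda$. The arguments of $\Gamma$ in $V(d_0)$ therefore satisfy $d_0^{1/k}y\asymp1$, so that $\Gamma\asymp1$. Hence $V^*\asymp\sqrt{d_0/n}$, which is the stated rate.

(iii) All exponents in (14) are positive, so (15) gives $V^*\asymp V(D)$. Evaluating (14) at $D$ gives the claim. ∎

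## 5. Further extensions of the bias-MAD trade-off

The lower bounds hold for every parameter space that contains a Hölder ball. They also hold when the deviation is centred at any deterministic function $m_f$, with the bias still defined through the mean, because $E_f\|\hat f-E_f\hat f\|_p\le2E_f\|\hat f-m_f\|_p$. For $p=2$ and $n^{-1/2}\le B\le B_0$, they strengthen the integrated bias-variance bound of Derumigny and Schmidt-Hieber (2023a), up to constants, from the second moment to the first.

The estimators of Section 3 rely on very large values on rare events. They show that the lower bounds cannot be improved and are not meant for practical use. Their construction uses the coordinatewise constraints of the Hölder ball, so we make no claim about upper bounds over Sobolev balls. At the exceptional values of $\beta$ in Theorem 4.1, the exact logarithmic factor for $B<B_*$ remains open.

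Even integers also play a special role in the estimation of $\|f\|_r$, where $\|f\|_r^r$ is a polynomial functional for even $r$ (Lepski et al., 1999). In the present problem the estimand is linear, and the parity condition falls on the conjugate exponent of the loss.
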